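# A Short Proof That the Region-Based Approximation Lower Bounds the Partition Function of the 2D Ising Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chan, Jafari Siavoshani, Jaggi, Kashyap, and Vontobel showed that the approximation underlying generalized belief propagation (GBP) is a lower bound on the partition function of the 2D Ising model, provided that the grid is at most 5×5 or has a side of length 3. We give a short, self-contained proof that cuts the grid into its 2×2 regions, one variable at a time. The proof needs no series expansion and no analysis of messages. It applies to grids of every size, and also to attractive models that are not homogeneous.**

## I. Introduction

The partition function $Z$ of a graphical model is usually hard to compute, and is often estimated by minimizing an approximate free energy function. The Bethe approximation underlies belief propagation. The finer region-based approximation $Z_{\mathcal R}$, which goes back to Kikuchi [1], underlies GBP [2]. On 2D grids it can be remarkably accurate [3].

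For attractive binary models, the Bethe approximation is a lower bound on $Z$. Sudderth *et al.* [4] showed this under an additional hypothesis by a loop series expansion, Ruozzi [5] proved it in general by graph covers, and Weller and Jebara [6] gave a proof by clamping variables.

Chan *et al.* [7, Theorems 2 and 3] obtained the corresponding inequality

$$Z\geqslant Z_{\mathcal R}$$

for the homogeneous 2D Ising model with 2×2 regions, on grids of size at most $5\times5$, $3\times n$, or $n\times3$. Their argument identifies $Z_{\mathcal R}$ with the value at a GBP fixed point, shows that the messages stay log-supermodular, expands $Z/Z_{\mathcal R}$, and determines the sign of every correction term. They report that some of the required inequalities fail on larger grids. We know of no other proof of their result.

We prove $Z\geqslant Z_{\mathcal R}$ for all grid sizes, working directly with arbitrary locally consistent beliefs. There are two steps.

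- We show that an attractive model can be cut along a path into two models that are *again attractive*. This follows from an inequality for three binary variables.
- We cut the grid into rows of squares, and these into single squares, where Gibbs' inequality applies. The entropy costs of the cuts produce the counting numbers of the region graph.

Handling one pair of duplicated variables at a time, through a $2\times2$ determinant condition and the dual form of entropy, is the method of Straszak and Vishnoi [8] for the Bethe approximation. It builds on work of Gurvits [9] and of Anari and Oveis Gharan [10]. Nearest-neighbor trial functions on a row go back to Kramers and Wannier [11]. What we add is a conditional form of the one-variable step that preserves attractiveness (Lemma 4), and a way to pay for negatively correlated beliefs (Lemma 7).

Section II fixes the notation, Section III states the results, and Section IV proves them. Section V discusses GBP fixed points.

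## II. The Region-Based Approximation on a Grid

Let $\Lambda$ be the $m\times n$ grid with $m,n\geqslant2$. (A single row has no 2×2 regions. With its edges as regions, the approximation is exact.) Each vertex $i$ carries a variable $x_i\in\{0,1\}$, and each edge $e$ carries a local function $f_e:\{0,1\}^2\to[0,\infty)$. The model is *homogeneous* if all $f_e$ are the same function. For any function $w$ of binary variables, let $Z(w)$ be the sum of its values. The partition function is $Z\triangleq Z(f)$, where $f(\boldsymbol x)\triangleq\prod_e f_e(\boldsymbol x_e)$.

The region graph $\mathcal R$ of [7] has three kinds of regions:

- the set $\mathcal P$ of 2×2 subgraphs, or *squares*, with counting number $c_R=+1$;
- the set $\mathcal E^\circ$ of *interior edges*, those lying in two squares, with $c_R=-1$;
- the set $\mathcal V^\circ$ of *interior vertices*, those lying in four squares, with $c_R=+1$.

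*Definition 1 (Region-based approximation):* A set of *beliefs* $b=\{b_R\}$ consists of a probability distribution for each region, such that $b_{R'}$ is the marginal of $b_R$ whenever $R'\subset R$. Every vertex $i$ and every edge $e$ then has a well-defined marginal $b_i$ or $b_e$. With $H$ denoting entropy, put

$$H_{\mathcal R}(b)\triangleq\sum_{P\in\mathcal P}H(b_P)-\sum_{e\in\mathcal E^\circ}H(b_e)+\sum_{i\in\mathcal V^\circ}H(b_i),$$

$$F_{\mathcal R}(b)\triangleq-\sum_e\mathbb E_{b_e}[\log f_e]-H_{\mathcal R}(b),\qquad -\log Z_{\mathcal R}\triangleq\min_bF_{\mathcal R}(b).$$

If $b$ comes from a fixed point of GBP, put $Z_{\mathcal R,\mathrm{GBP}}(b)\triangleq\exp(-F_{\mathcal R}(b))$. □

*Definition 2 (Log-supermodular and attractive functions):* A positive function $g$ on $\{0,1\}^k$ is *log-supermodular* if

$$g(\boldsymbol x)g(\boldsymbol x')\leqslant g(\boldsymbol x\wedge\boldsymbol x')\,g(\boldsymbol x\vee\boldsymbol x')\quad\text{for all }\boldsymbol x,\boldsymbol x',$$

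where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. A positive function $w$ of the variables of a graph $G$ is *attractive on $G$* if

$$\log w(\boldsymbol x)=c+\sum_{i\in V(G)}h_ix_i+\sum_{\{i,j\}\in E(G)}J_{ij}x_ix_j,\qquad\text{with all }J_{ij}\geqslant0.\tag{1}$$

□

Attractive functions are log-supermodular, and on a single edge the two notions coincide. Log-supermodularity is clearly preserved by taking products and by setting two variables equal.

## III. Lower Bounds

*Theorem 1:* For the homogeneous 2D Ising model of any size $m\times n$, it holds that $Z\geqslant Z_{\mathcal R}$.

This contains Theorems 2 and 3 of [7]. We deduce it from the following statement, in which the local functions may differ from edge to edge.

*Theorem 2:* If every $f_e$ is positive and log-supermodular, then $Z\geqslant Z_{\mathcal R}$.

In both cases it follows that $Z\geqslant Z_{\mathcal R,\mathrm{GBP}}(b)$ at every fixed point of GBP.

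## IV. Proof of Theorems 1 and 2

### A. Tools

We use basic properties of entropy, including Gibbs' inequality: for every positive function $w$ and every distribution $q$ on its domain,

$$\log Z(w)\geqslant\mathbb E_q[\log w]+H(q).\tag{2}$$

The first lemma is a standard case of the four functions theorem [12]. We include the usual proof.

*Lemma 3:* Summing a log-supermodular function over some of its variables gives a log-supermodular function.

*Proof:* It suffices to sum $g(\boldsymbol x,z)$ over one variable $z$. Let $p_z,q_z,a_z,d_z$ be the values of $g(\cdot,z)$ at $\boldsymbol x,\ \boldsymbol x',\ \boldsymbol x\wedge\boldsymbol x',\ \boldsymbol x\vee\boldsymbol x'$. Then $p_zq_z\leqslant a_zd_z$, and both $s=p_0q_1$ and $t=p_1q_0$ are at most $c=a_0d_1$. From $(c-s)(c-t)\geqslant0$ we get $s+t\leqslant c+st/c\leqslant a_0d_1+a_1d_0$. Hence $(p_0+p_1)(q_0+q_1)\leqslant(a_0+a_1)(d_0+d_1)$. ∎

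The next lemma is the key step. It splits a variable $u$ into two copies, conditionally on a neighbor $v$.

*Lemma 4:* Let $Q(u,u',v)$ and $\kappa(u|v)$ be log-supermodular, with $\kappa(0|v)+\kappa(1|v)=1$. Then $\kappa(u|v)=\alpha(u,v)\beta(u,v)$ for some log-supermodular $\alpha,\beta$ satisfying

$$\sum_{u,u'}\alpha(u,v)\,Q(u,u',v)\,\beta(u',v)\leqslant\sum_uQ(u,u,v),\qquad v=0,1.\tag{3}$$

*Proof:* Take $\alpha(u,v)=r_v^{\,u}$ and $\beta=\kappa/\alpha$, with $r_0,r_1>0$ to be chosen. Both functions are log-supermodular exactly when

$$1\leqslant\frac{r_1}{r_0}\leqslant K\triangleq\frac{\kappa(0|0)\kappa(1|1)}{\kappa(1|0)\kappa(0|1)}.\tag{4}$$

By hypothesis $K\geqslant1$. For fixed $v$, write $Q_{uu'}=Q(u,u',v)$ and $\kappa_u=\kappa(u|v)$. Then (3) reads

$$\kappa_1Q_{01}/r_v+\kappa_0Q_{10}\,r_v\leqslant\kappa_1Q_{00}+\kappa_0Q_{11}.\tag{5}$$

Consider the two choices

$$r_v'=\frac{Q(0,1,v)}{Q(0,0,v)},\qquad r_v''=\frac{\kappa(1|v)}{\kappa(0|v)}\cdot\frac{Q(0,0,v)}{Q(1,0,v)}.$$

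For either one, the left side of (5) equals $\kappa_1Q_{00}+\kappa_0Q_{01}Q_{10}/Q_{00}$. So (5) holds, because $Q_{01}Q_{10}\leqslant Q_{00}Q_{11}$. The left side is convex in $r_v$, so (5) holds for both values of $v$ along the whole segment from $(r_0',r_1')$ to $(r_0'',r_1'')$.

Log-supermodularity of $Q$ also gives $r_1'/r_0'\geqslant1$ and $r_1''/r_0''\leqslant K$. By continuity, some point of the segment satisfies (4). ∎

Repeating this step splits a whole path.

*Lemma 5:* Let $M(\boldsymbol y,\boldsymbol y')$ be log-supermodular on $\{0,1\}^\ell\times\{0,1\}^\ell$. Let

$$\mu(\boldsymbol y)=\kappa_1(y_1|y_2)\cdots\kappa_{\ell-1}(y_{\ell-1}|y_\ell)\,\kappa_\ell(y_\ell)$$

be a positive Markov chain with log-supermodular transition kernels. Then $\mu=\alpha\beta$ for some $\alpha,\beta$ that are attractive on the path $1,\dots,\ell$ and satisfy

$$\sum_{\boldsymbol y,\boldsymbol y'}\alpha(\boldsymbol y)M(\boldsymbol y,\boldsymbol y')\beta(\boldsymbol y')\leqslant\operatorname{tr}M\triangleq\sum_{\boldsymbol y}M(\boldsymbol y,\boldsymbol y).$$

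*Proof:* For $\ell=1$, apply Lemma 4 with a dummy variable $v$ and set $v=0$. For $\ell>1$, write $\boldsymbol z=(y_2,\dots,y_\ell)$ and $\boldsymbol z'=(y_2',\dots,y_\ell')$. The function

$$Q(u,u',v)=\sum_{\boldsymbol z:\,y_2=v}M\big((u,\boldsymbol z),(u',\boldsymbol z)\big)$$

is log-supermodular by Lemma 3. Let $\kappa_1=\alpha_1\beta_1$ be the factorization that Lemma 4 gives for this $Q$, and put

$$M'(\boldsymbol z,\boldsymbol z')=\sum_{u,u'}\alpha_1(u,y_2)\,M\big((u,\boldsymbol z),(u',\boldsymbol z')\big)\,\beta_1(u',y_2').$$

Then $M'$ is log-supermodular by Lemma 3, and summing (3) over $v$ gives $\operatorname{tr}M'\leqslant\operatorname{tr}M$. The induction hypothesis, applied to $M'$, gives $\kappa_2\cdots\kappa_\ell=\alpha'\beta'$. Take $\alpha=\alpha_1\alpha'$ and $\beta=\beta_1\beta'$. ∎

### B. Cutting Along a Path

Fix strictly positive beliefs $b$. If $w$ is attractive on a subgraph $G$ of $\Lambda$, let $L(w)$ be the number obtained from the right side of (1) by replacing $x_i$ with $b_i(1)$ and $x_ix_j$ with $b_{ij}(1,1)$. Thus $L(ww')=L(w)+L(w')$, and $L(w)=\mathbb E_{b_G}[\log w]$ when $G$ is a vertex, an edge, or a square. Define

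$$S(G)\triangleq\inf\big\{\log Z(w)-L(w)\;:\;w\text{ attractive on }G\big\}.$$

Our goal is to show that $S(\Lambda)\geqslant H_{\mathcal R}(b)$.

Call an edge $e=\{i,j\}$ *negative* if $b_e(1,1)<b_i(1)b_j(1)$, or equivalently, if $b_e$ is not log-supermodular. For a negative edge, let $\delta_e\triangleq H(b_i)+H(b_j)-H(b_e)\geqslant0$ be its mutual information. For all other edges, let $\delta_e\triangleq0$.

*Lemma 6:* Let $G_1,G_2$ be subgraphs of $\Lambda$ whose intersection is a path $\gamma=(i_1,\dots,i_\ell)$ with $\ell\geqslant2$. Then $S(G_1\cup G_2)\geqslant S(G_1)+S(G_2)-C(\gamma)$, where

$$C(\gamma)\triangleq\sum_{e\in E(\gamma)}\big(H(b_e)+\delta_e\big)-\sum_{t=2}^{\ell-1}H(b_{i_t}).$$

*Proof:* We first define a Markov chain $\mu$ on $\gamma$. Let $\kappa_\ell=b_{i_\ell}$, and for $e=\{i_t,i_{t+1}\}$ let

$$\kappa_t(u|v)=\begin{cases}b_{i_t}(u)&\text{if $e$ is negative,}\\ b_e(u,v)/b_{i_{t+1}}(v)&\text{otherwise.}\end{cases}$$

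In both cases $\kappa_t$ is log-supermodular and $-L(\kappa_t)=H(b_e)+\delta_e-H(b_{i_{t+1}})$. Since $-L(\kappa_\ell)=H(b_{i_\ell})$, we get $L(\mu)=-C(\gamma)$.

Let $w$ be attractive on $G_1\cup G_2$, and write $w=w_1w_2$ with $w_s$ attractive on $G_s$. Let $g_s$ be the sum of $w_s$ over the variables of $G_s$ that are not on $\gamma$. By Lemma 3, $M(\boldsymbol y,\boldsymbol y')=g_1(\boldsymbol y)g_2(\boldsymbol y')$ is log-supermodular. Lemma 5 gives $\mu=\alpha\beta$ with

$$Z(w)=\operatorname{tr}M\geqslant Z(w_1\alpha)\,Z(w_2\beta).$$

The functions $w_1\alpha$ and $w_2\beta$ are attractive on $G_1$ and $G_2$, respectively. Hence

$$\log Z(w)\geqslant S(G_1)+S(G_2)+L(w_1\alpha)+L(w_2\beta)=S(G_1)+S(G_2)+L(w)-C(\gamma).\qquad∎$$

### C. A Single Square

Cutting along a negative edge costs an extra $\delta_e$. Each square containing that edge repays half of it.

*Lemma 7:* For every square $P$, it holds that $S(P)\geqslant H(b_P)+\frac12\sum_{e\in E(P)}\delta_e$.

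*Proof:* Let $w$ be attractive on $P$, and let $k$ be the number of negative edges of $P$. If $k=0$, use (2) with $q=b_P$.

Suppose that $k=1$, with negative edge $e=\{i,j\}$. Let $g(\boldsymbol x_e)$ be the sum of $w$ over the other two variables. Then

$$L(w)+H(b_P)-H(b_e)\leqslant\mathbb E_{b_e}[\log g]\leqslant\mathbb E_{b_i\otimes b_j}[\log g]\leqslant\log Z(w)-H(b_i)-H(b_j).$$

The first inequality is (2) applied conditionally on $\boldsymbol x_e$. The second holds because $e$ is negative and $g$ is attractive by Lemma 3. The third is (2) applied to $g$. Thus $\log Z(w)-L(w)\geqslant H(b_P)+\delta_e$.

Suppose that $k\geqslant2$. List the negative edges $e_1,\dots,e_k$ in cyclic order, with $\delta_{e_1}$ smallest. Deleting them leaves $k$ arcs $A_1,\dots,A_k$, possibly single vertices, where $e_t$ joins $A_{t-1}$ to $A_t$ for $t\geqslant2$. Let $q$ be the product of the marginals of $b_P$ on these arcs. Passing from $b_P$ to $q$ raises the mean of $x_ix_j$ on negative edges and preserves the means of all other terms in (1). So $\mathbb E_q[\log w]\geqslant L(w)$. By the chain rule, with mutual information computed under $b_P$,

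$$H(q)-H(b_P)=\sum_{t=2}^kI\big(X_{A_t};X_{A_1},\dots,X_{A_{t-1}}\big)\geqslant\sum_{t=2}^k\delta_{e_t}\geqslant\frac12\sum_{t=1}^k\delta_{e_t}.$$

Now apply (2) to $q$. ∎

### D. Proof of Theorem 2

Cut $\Lambda$ along rows $2,\dots,m-1$ into strips of size $2\times n$. Then cut each strip into squares along its interior vertical edges. The edges of the cutting paths are exactly the interior edges of $\Lambda$, each occurring once. Their non-end vertices are exactly the interior vertices, each occurring once. Lemmas 6 and 7 therefore give

$$S(\Lambda)\geqslant\sum_{P\in\mathcal P}\Big(H(b_P)+\frac12\sum_{e\in E(P)}\delta_e\Big)-\sum_{e\in\mathcal E^\circ}\big(H(b_e)+\delta_e\big)+\sum_{i\in\mathcal V^\circ}H(b_i)\geqslant H_{\mathcal R}(b),$$

where the last step uses that every interior edge lies in two squares. Since $f$ is attractive on $\Lambda$,

$$\log Z\geqslant L(f)+H_{\mathcal R}(b)=-F_{\mathcal R}(b).$$

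This holds for all strictly positive beliefs. Mixing with the uniform beliefs and using continuity extends it to all beliefs. Hence $Z\geqslant Z_{\mathcal R}$. ∎

### E. Proof of Theorem 1

Let $\phi$ be the common local function, and assume first that it is positive. If $\phi(0,0)\phi(1,1)\geqslant\phi(0,1)\phi(1,0)$, then Theorem 2 applies. Otherwise, as in [5] and [7], exchange the labels 0 and 1 on one color class of the bipartite graph $\Lambda$. This relabeling changes neither $Z$ nor $Z_{\mathcal R}$. It makes every local function log-supermodular, so Theorem 2 applies again.

If $\phi$ has zeros, replace it by $\phi+\varepsilon$. This cannot decrease $Z_{\mathcal R}$, so the original $Z_{\mathcal R}$ is at most the new partition function. The latter tends to $Z$ as $\varepsilon\to0$. ∎

## V. Discussion

Besides the lower bound, [7] states that $Z_{\mathcal R}=Z_{\mathcal R,\mathrm{GBP}}(b)$ whenever GBP converges, on the grounds that $F_{\mathcal R}$ is convex. Our proof does not use convexity, which in fact fails already for the $4\times4$ and $3\times5$ grids.

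To see this, take two non-adjacent interior vertices $i,j$ and two configurations that agree only at $i$ and $j$. Let $b$ consist of the marginals of their mixture with weights $t$ and $1-t$. The regions $\{i\}$ and $\{j\}$ have entropy zero, and every other region has the binary entropy $h(t)$. The counting numbers sum to 1, so $H_{\mathcal R}(b)=-h(t)$. For positive local functions, $F_{\mathcal R}$ is therefore strictly concave along this segment.

We accordingly make no claim that all fixed points have the same value. The equality does hold at the best fixed point, as we now show. This supplement is not needed for Theorems 1 and 2.

*Proposition 8:* If the local functions are positive, then $Z_{\mathcal R}=Z_{\mathcal R,\mathrm{GBP}}(b)$ for some fixed point $b$ of GBP.

*Proof:* On a valid region graph with nonzero counting numbers, every strictly positive stationary point of $F_{\mathcal R}$ comes from a fixed point of parent-to-child GBP [2]. It thus suffices to show that a minimizer $b$ is strictly positive.

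Fix a vertex $i$. For $R\ni i$, let $z_R$ be the $b_R$-probability that flipping $x_i$ leads out of the support of $b_R$. Then $z_R\geqslant z_{R'}$ whenever $i\in R'\subset R$. Flipping $x_i$ with probability $\varepsilon$ in all regions preserves consistency and changes $F_{\mathcal R}$ by

$$-\varepsilon\log(1/\varepsilon)\sum_{R\ni i}c_Rz_R+O(\varepsilon).$$

Hence $\sum_{R\ni i}c_Rz_R\leqslant0$. Taking the vertices row by row, from left to right, we show that $z_P=0$ for every square $P\ni i$.

At a boundary vertex the sum is $z_P$ or $z_P+z_{P'}-z_e$, and the claim follows. At an interior vertex, pair each of the four squares with the next edge around $i$, in either direction. The sum becomes $z_{\{i\}}$ plus four non-negative terms $z_P-z_e$. So $z_{\{i\}}=0$, meaning that both values of $x_i$ occur, and the four numbers $z_P$ are equal. By induction, the support of the square above and to the left of $i$ is closed under flipping its other three variables. That support is therefore full, and all four $z_P$ vanish.

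Thus the support of every square is closed under all flips, and $b$ is strictly positive. ∎

Finally, Lemma 7 uses that the interactions are pairwise and follow the edges of the grid. The conjecture in [7] about more general log-supermodular models and region graphs is not settled here.
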